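# Learning from Language Feedback without a Reliable Judge

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Language Feedback (LLF), an agent never observes its reward. Existing guarantees compensate by assuming that it knows the reward of every action under every hypothesis. In practice these numbers come from a language-model judge, and the agent has no rewards against which to calibrate them. We ask how much the judge is worth to an agent that can already name a best action under each hypothesis, and we determine the answer up to a factor $\log^2 T$. With $K$ actions, an unknown offset in each hypothesis's scores costs nothing. Unknown scales that differ by a ratio $\kappa$ multiply the minimax regret by $\min\{\kappa,K^{1/4}\}$, and having no judge multiplies it by $K^{1/4}$. A single algorithm, DiSH, attains these rates under adversarial contexts without knowing the quality of its judge. Given an exact judge, it recovers the known LLF regret bounds for finite hypothesis classes, and it also solves problems of infinite transfer eluder dimension on which optimism has linear regret.

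## 1 Introduction

Xu et al. (2026) model learning from language as a search over hypotheses about the environment. A verifier checks each hypothesis against the feedback, and a known *reward mapping* gives the reward of each action under it. Their algorithm, HELiX, explores by following the surviving hypothesis that promises the most. With $N$ hypotheses and transfer eluder dimension $d$, its regret is $\tilde O(\sqrt d\,(\log N)^{1/4}T^{3/4})$.

Their implementation obtains the reward mapping from a language model acting in two roles. As a *planner*, the model names the best action under a hypothesis. As a *judge*, it assigns scores that are then compared across hypotheses. The second role is the more demanding one. Knowing which film to recommend to a fan of fantasy is easier than knowing whether she will enjoy it more than a fan of horror would enjoy his. Xu et al. list fair scoring among their limitations, and their robustness result charges $O(\delta T)$ regret for score errors of size $\delta$.

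This raises a question: *does the agent need the judge at all, and how accurate must the judge be in order to help?* We answer it in three parts.

**First, we show that LLF is learnable with no judge.** The planner and the verifier suffice whenever the transfer eluder dimension is finite. For discriminative feedback the regret is $O((K\log N)^{1/4}T^{3/4})$, or $O(\sqrt{KT\log N})$ for a verifier of low variance. These bounds allow adversarial contexts and contain no eluder dimension. Exploration comes from a bonus for hypotheses whose advice is unpopular, whatever reward they predict.

**Second, we show that the same algorithm benefits from a judge of unknown quality.** We describe miscalibration by a modulus $\omega$. The average regret is at most $\omega$ applied to the average regret attainable with exact scores, up to logarithmic factors. No judge, however misleading, can spoil the first guarantee.

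**Third, we prove a matching lower bound for every modulus.** It holds with a fixed action set, for a judge that ranks all actions correctly, and even for agents that know how feedback is generated.

## 2 LLF with a Planner and a Judge

### 2.1 Formal Setup

Let $\mathcal H$ be a set of $N$ hypotheses. Each $\eta\in\mathcal H$ has a reward function $r_\eta:\mathcal A\to[0,1]$ and a feedback distribution $f_\eta(a)$ for each action $a$. The true hypothesis is $\eta^*$, with reward $r^*$ and feedback $f^*$. We write $L=\max\{1,\ln N\}$ and assume $T\ge\max\{2,L\}$.

In round $t$ the environment presents a finite set $\mathcal A_t\subseteq\mathcal A$, which may depend on the history. This covers both a fixed action set and adversarial contexts, the latter by letting $\mathcal A$ consist of context–action pairs. The agent plays $A_t\in\mathcal A_t$ and observes only $O_t\sim f^*(A_t)$. Define

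$$g_t(\eta,a)=\max_{a'\in\mathcal A_t}r_\eta(a')-r_\eta(a),\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T g_t(\eta^*,A_t).$$

We keep the verifier assumptions of Xu et al.

**Assumption 1 (Unbiased verifier).** The agent can evaluate a loss $\ell(a,o,\eta)\in[0,1]$ such that, for all $a,\eta,\eta'$,

$$\Delta_{\eta'}(a,\eta):=\mathbb E_{O\sim f_{\eta'}(a)}\big[\ell(a,O,\eta)-\ell(a,O,\eta')\big]\ge0 .$$

We abbreviate $\Delta=\Delta_{\eta^*}$ and treat two regimes together.

- In the **bounded** regime nothing more is assumed. We set $k=4$ and $\varepsilon_T=(L/T)^{1/4}$.
- In the **low-variance** regime, $\mathbb E_{O\sim f^*(a)}(\ell(a,O,\eta)-\ell(a,O,\eta^*))^2\le V\Delta(a,\eta)$ for all $a,\eta$ and a known $V\ge1$. We set $k=2$ and $\varepsilon_T=(VL/T)^{1/2}$.

A verifier that never penalizes the truth has $V=1$. The squared loss on a decoded reward has $V=4$.

### 2.2 Planner and Judge

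We replace knowledge of the reward mapping by knowledge of its maximizers.

**Assumption 2 (Planner).** In each round the agent is given, for every $\eta$, an action $a_t(\eta)\in\mathcal A_t$ with $g_t(\eta,a_t(\eta))=0$. At most $K$ distinct actions are recommended in any round, and $K$ is known.

Before acting, the agent also receives scores $s_t(\eta,a)\in[0,1]$ from a judge. These are arbitrary and may depend on the history. They define the *reported gap*

$$j_t(\eta,a)=\max\{0,\ s_t(\eta,a_t(\eta))-s_t(\eta,a)\}.$$

Optimism can fail even when every reported gap is correct.

**Example 1 (Normalized scores).** Take three actions and two hypotheses, with $r^*=(0.5,0.6,0.6)$ and $r_\eta=(0.5,0,0)$. The feedback states the reward, and the verifier flags a mismatch. Suppose the judge shifts each row so that its best action scores 1, giving $(0.9,1,1)$ and $(1,0.5,0.5)$. Xu et al. describe diagonal scores close to 1 in their implementation.

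There is no consensus action, and the two hypotheses tie in optimism. Re-scoring against a uniform reference policy, as they propose, favors $\eta$ by $1/3$ to $1/30$. HELiX then plays action 1, whose feedback fits both hypotheses. It does so forever and has regret $T/10$.

### 2.3 Measuring Miscalibration

A *modulus* is a concave nondecreasing function $\phi$ on $[0,\infty)$ with $\phi(x)\ge x$. Compositions of moduli are moduli, and $\phi(cx)\le c\,\phi(x)$ for $c\ge1$.

**Definition 1 (Distortion).** A judge has distortion $\omega$ if $\omega=\phi\circ\psi$ for moduli that satisfy, for all $t$, $\eta$ and $a\in\mathcal A_t$,

$$g_t(\eta,a)\le\phi\big(j_t(\eta,a)\big),\qquad j_t(\eta,a)\le\psi\big(g_t(\eta,a)\big).$$

Suppose $s_t(\eta,a)=c_{t,\eta}r_\eta(a)+b_{t,\eta}$, with arbitrary offsets and with scales in $[1/\kappa_1,\kappa_2]$, where $\kappa_1,\kappa_2\ge1$. Then $\omega(x)=\kappa x$ with $\kappa=\kappa_1\kappa_2$. Example 1 has $\kappa=1$. Scores with additive error $\delta$ have $\omega(x)=x+4\delta$. Having no judge corresponds to $j_t\equiv0$ and $\omega(x)=1+x$.

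## 3 Learnability

### 3.1 Transfer Star Number

The transfer eluder dimension $\dim_{TE}(\epsilon)$ of Xu et al. is the greatest length of a sequence $a_1,a_2,\dots$ for which there are $x\ge\epsilon$ and hypotheses $\eta_i,\eta_i'$ with

$$\sum_{j<i}\Delta_{\eta_i'}(a_j,\eta_i)\le x^2\quad\text{and}\quad|r_{\eta_i}(a_i)-r_{\eta_i'}(a_i)|>x\quad\text{for all }i .$$

They call feedback *discriminative* with constant $C_F$ if $(r_\eta(a)-r^*(a))^2\le C_F\Delta(a,\eta)$ for all $a,\eta$.

Adding a constant to $r_\eta$ changes neither the feedback nor any gap, but it can change both of these quantities. We therefore state our upper bound under weaker conditions that allow such a shift. For a *baseline* $b:\mathcal H\to[-1,1]$, let

$$h(\eta,a)=r_\eta(a)-r^*(a)-b(\eta).$$

**Definition 2 (Transfer stars).** Pairs $(\eta_1,a_1),\dots,(\eta_n,a_n)$, with repetitions allowed, form a *star* if for some $x\ge1/T$ and all $i$,

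$$|h(\eta_i,a_i)|>x\quad\text{and}\quad\sum_{j\ne i}\Delta(a_j,\eta_i)\le x^2 .$$

Let $d\in\{1,2,\dots,\infty\}$ and $C\ge1$. A problem has *complexity $(d,C)$* if, for some baseline, no star has more than $d$ pairs and

$$|h(\eta,a)|\le\sqrt{C\Delta(a,\eta)}+1/T\quad\text{for all }\eta,a.\tag{1}$$

**Proposition 1.** If $\dim_{TE}(1/T)\le d$ for an integer $d\ge1$, the problem has complexity $(d,d)$. If the feedback is discriminative, then (1) holds with $b=0$ and $C=\max\{1,C_F\}$.

Both relaxations, the baseline and the sum over all $j\neq i$, can make a large difference. In the next two examples the judge is exact and the verifier flags any mismatch with deterministic feedback.

**Example 2 (Comparative feedback).** Let $r^*=(0,\frac12)$ and $r_\eta=(1,\frac12)$. The feedback states how much better or worse the action is than action 1. Then $\dim_{TE}(1/T)=\infty$, and HELiX plays action 1 forever. With $b(\eta)=1$ and $b(\eta^*)=0$, the complexity is $(1,1)$.

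**Example 3 (Higher or lower).** Let $\mathcal H=\mathcal A=\{1,\dots,N\}$ and $r_i(a)=v_i\mathbb 1\{a=i\}$, where $1\ge v_1>\dots>v_N\ge\frac12$. The feedback is "higher", "lower" or "correct". If $\eta^*=N$, HELiX tries the actions in order and makes $N-1$ mistakes. The complexity is $(2,1)$ for every $N$ (Appendix C).

### 3.2 Miscalibration Has an Unavoidable Price

Our lower bound is stated for the original, stronger conditions.

**Theorem 1.** There is a universal $c>0$ with the following property. Fix a regime (with $V=4$ in the low-variance case), a modulus $\omega$, and integers $1\le C\le d$, $K\ge2$ and $n\ge\max\{K,16\}$. For every agent and horizon $T$ there is an LLF problem with $K$ fixed actions and $N=Kn$ hypotheses such that:

1. $\dim_{TE}(\epsilon)\le2d$ for all $\epsilon>0$, and the feedback is discriminative with constant $C$;
2. the judge has distortion $\omega$, and each of its rows is a positive multiple of the corresponding reward function;
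3. the agent's regret satisfies

$$\mathrm{Regret}(T)\ \ge\ c\,T\min\Big\{1,\ \ \omega\big(\sqrt d\,\varepsilon_T\big),\ \ \sqrt C\,K^{1/k}\varepsilon_T\Big\}.$$

This remains true if the agent knows the feedback mapping $\eta\mapsto f_\eta$.

In the construction (Appendix B), every hypothesis claims the same advantage for its own action, but only the true one has that much at stake. The false hypotheses differ little from one another in reward, so the feedback need hardly separate them. An exact judge would single out the truth. Without one, the agent must either try all $K$ actions or wait until the weak feedback becomes decisive.

## 4 DiSH Algorithm

Algorithm 1 maintains weights on the hypotheses, samples one, and follows its advice. Its update has two parts.

In the first part, every two hypotheses bet on which will have the smaller verifier loss. The bets move weight without creating any, and the truth never loses in expectation. In the bounded regime, the stake is raised when the action played was recommended by one of the two parties.

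The second part adds a small amount of new weight. Some goes to hypotheses whose recommendation is rarely played. The rest goes to hypotheses that, according to the judge, object to the current policy. Each of these bonuses has a fixed total budget, so a bad judge can do little harm.

> **Algorithm 1. DiSH: Dissent-weighted Sampling of Hypotheses**
>
> **Initialize** $w_1\equiv1$, $\lambda=L/(KT)$ and $\Lambda=\ln(2T)$.
>
> In the bounded regime, let $\alpha=\frac14\sqrt{L/T}$, $\gamma=\alpha\,\mathbb 1\{KL\le T\}$ and $u_t(a)=(p_t(a)+1/K)^{-1/2}$.
>
> In the low-variance regime, let $\alpha=1/(2V)$, $\gamma=0$ and $u_t\equiv1$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $\mu_t\propto w_t$, and let $p_t$ be the law of $a_t(\eta)$ for $\eta\sim\mu_t$.
> 2. Play $A_t\sim p_t$, observe $O_t$, and write $\ell_t(\eta)=\ell(A_t,O_t,\eta)$.
> 3. *Bets.* For each $\eta$, let
> $$X_t(\eta)=\mathbb E_{\zeta\sim\mu_t}\Big[\big(\alpha+\gamma u_t(A_t)\mathbb 1\{A_t\in\{a_t(\eta),a_t(\zeta)\}\}\big)\big(\ell_t(\zeta)-\ell_t(\eta)\big)\Big].$$
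> 4. *Bonuses.* Let $J_t(\eta)=\mathbb E_{a\sim p_t}j_t(\eta,a)$ and $\bar J_t=\mathbb E_{\eta\sim\mu_t}J_t(\eta)$, and set
> $$\nu_t=\frac{L}{\Lambda\,(L+\sum_{i\le t}\bar J_i)},\qquad B_t(\eta)=\frac{\lambda}{p_t(a_t(\eta))+\lambda}+\nu_tJ_t(\eta).$$
> 5. Set $w_{t+1}(\eta)=w_t(\eta)\big(1+X_t(\eta)+B_t(\eta)\big)$.

The algorithm is not told $\omega$, $d$, $C$ or the baseline.

### 4.1 Analysis

**Theorem 2.** Under Assumptions 1 and 2, suppose that the problem has complexity $(d,C)$ and the judge has distortion $\omega$. Then, for a universal constant $c'$, DiSH satisfies

$$\mathrm{Regret}(T)\ \le\ c'\,T\min\Big\{1,\ \ \ln^2(2T)\,\omega\big(\sqrt d\,\varepsilon_T\big),\ \ \sqrt C\,K^{1/k}\varepsilon_T\Big\}.$$

The third bound holds for every judge, and it allows $d=\infty$.

The proof is in Appendix A. By Proposition 1, the two theorems match up to $\ln^2(2T)$ for every modulus. Without a judge they match up to a constant. Table 1 records the case $C=d$.

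**Table 1.** Minimax regret for bounded verifiers and transfer eluder dimension of order $d$, in the range of Theorem 1. Entries hold up to $\ln^2(2T)$ and are capped at $T$. Here $R_0=\sqrt d\,L^{1/4}T^{3/4}$.

| What the judge reports for each hypothesis | Minimax regret |
|---|---|
| 1. exact rewards | $R_0$ |
| 2. rewards up to an offset | $R_0$ |
| 3. rewards up to an offset and a scale, with ratio $\kappa$ | $\min\{\kappa,K^{1/4}\}\,R_0$ |
| 4. only the ranking of the actions | $K^{1/4}R_0$ |
| 5. nothing | $K^{1/4}R_0$ |

For low-variance verifiers with $V=4$, the table holds with $R_0=\sqrt{dLT}$ and with $\sqrt K$ in place of $K^{1/4}$. In the worst case, then, correct rankings are worth no more than the planner alone. The value of a judge lies in reporting the *sizes* of the gaps to within a moderate factor.

Theorem 2 has three further consequences.

- With an exact judge, it recovers both regret bounds of Xu et al. for finite $\mathcal H$. It also gives $\tilde O(\sqrt{T\log N})$ regret on Examples 2 and 3.
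- With an exact planner, score errors of size $\delta$ need not cause linear regret, since the third bound is unaffected by them.
- In realizable contextual bandits with squared loss ($C=1$, $V=4$), it gives $O(\sqrt{KT\log N})$ regret under adversarial contexts. This is the rate of Foster and Rakhlin (2020) and Zhang (2022), obtained here with an exploration term that uses no predicted values.

### 4.2 Reasoning Steps without a Judge

For text actions, $K$ is exponentially large. When the feedback assesses individual steps, only the number of choices per step matters.

Let an action consist of $m$ steps from a finite set $\mathcal S$, possibly following an adversarial prompt. For a prefix $y$, let $Q_\eta(y)$ be the largest reward under $\eta$ of a completion of $y$. Suppose the planner returns a best next step after any prefix, and that

$$(Q_\eta(y)-Q_{\eta^*}(y))^2\le C\,\Delta(a,\eta)\tag{2}$$

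for some $C\ge1$, all $\eta$ and $a$, and every prefix $y$ of $a$ with at least one step.

**Corollary 1.** Under Assumption 1 and (2), an agent with no judge can achieve $\mathrm{Regret}(T)\le c'm\sqrt C\,|\mathcal S|^{1/k}\varepsilon_TT$.

For example, let rewards be binary, and let the feedback name the first step after which no correct completion exists. A verifier that flags a mismatched index gives $C=V=1$. The regret is then $O(m\sqrt{|\mathcal S|T\log N})$, although there are $|\mathcal S|^m$ actions.

## 5 Related Work

Xu et al. (2026) introduced the model that we use, extending the eluder analysis of Russo and Van Roy (2013). Their re-scoring heuristic is motivated in part by inconsistent scores and comes without a guarantee. Li et al. (2026) study language feedback as pure exploration over latent constraints. Interaction-grounded learning (Xie et al., 2021) learns to decode a reward from feedback, which we never attempt. Contextual partial monitoring (Balagopalan et al., 2026) and hybrid decision making (Chen and Rakhlin, 2025) allow unobserved rewards, but take the loss under each candidate model as given. We know of no earlier work that determines the cost of replacing these losses by their minimizers or by distorted reports. The question resembles that of distortion in voting (Procaccia and Rosenschein, 2006), with hypotheses as voters.

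The closest algorithm is Feel-Good Thompson Sampling (Zhang, 2022). Zhang shows that plain posterior sampling can have linear regret for $N$ rounds, and repairs it by favoring models with large predicted value. We follow his plan of combining a weights argument with a decoupling inequality, but his bonus needs calibrated values. Li et al. (2024) use a bonus based on reward differences in dueling bandits. Syed and Schapire (2007) and Joshi et al. (2026) raise the weight of known reward functions under which the learner does badly, as our second bonus does with reported gaps.

The closest precedent for exploration without values is Regressor Elimination (Agarwal et al., 2012), which builds on Dudík et al. (2011). It controls the inverse propensities of the surviving policies by using the distribution of i.i.d. contexts. Our first bonus enforces such a constraint online, for adversarial contexts.

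The multiplicative update and its logarithmic estimate come from the Prod algorithm (Cesa-Bianchi et al., 2007). The pair-dependent stakes improve $\sqrt K$ to $K^{1/4}$ in the bounded regime. Star numbers are due to Hanneke and Yang (2015), and Lemma 3 adapts the relation between star numbers and disagreement coefficients of Foster et al. (2021). The lower bound uses the classical second-moment method (Ingster and Suslina, 2003).

## 6 Conclusion

An LLF agent with a planner and a verifier can learn without reward scores. Scores serve to remove the dependence on the number of actions, and they do so to the extent that their gaps are correctly scaled. One algorithm achieves the best possible trade-off, up to logarithmic factors, without observing a reward or knowing whether its judge is reliable.

**Limitations and Open Questions.** Our results are theoretical and concern finite hypothesis classes. DiSH keeps a weight for every hypothesis, and we have not analyzed a version that works with a few sampled ones. It needs an exact planner and must be told the noise regime. We do not know whether the factor $\ln^2(2T)$ is necessary. Finally, like the transfer eluder dimension, our complexity can be infinite when the feedback names an optimal action and says nothing else, although such problems are easy.

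## A Regret Analysis

### A.1 Proof Sketch

**Step 1: Bound what the truth can earn.** The total weight never exceeds $e^{3L}$. This bounds both the truth's winnings from bets and its bonuses (Lemma 1).

**Step 2: Use the first bonus.** Since the truth collects little of this bonus, its recommendation is seldom unpopular. A hypothesis that recommends a worse action must be wrong about that action or about the optimal one. In either case it loses bets to the truth (Lemma 2).

**Step 3: Use the second bonus.** Hypotheses that lose few bets have small gaps under the current policy (Lemma 3). Their reported objections are therefore small, so $\nu_t$ stays large. A large regret would then earn the truth more than Step 1 allows (Lemma 4).

### A.2 Complete Analysis

Let $\mathbb E_t$ condition on everything that precedes the draw of $A_t$. Write $a_t^*=a_t(\eta^*)$ and $q_t=p_t(a_t^*)$, and define

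$$I_t=\mathbb E_{\zeta\sim\mu_t}\sum_a p_t(a)\Delta(a,\zeta),\qquad G_t=\mathbb E_{\zeta\sim\mu_t}\sum_{a\in\{a_t^*,\,a_t(\zeta)\}}p_t(a)u_t(a)\Delta(a,\zeta).$$

Both quantities are nonnegative. The parameters ensure that $|X_t(\eta)|\le\alpha+\gamma\sqrt K\le\frac12$ and $0\le B_t(\eta)\le2$. Thus all weights remain positive, and $q_t>0$. We will also use $1/T\le L/T\le\varepsilon_T$.

**Lemma 1 (Earnings of the truth).** Let $Z=\sum_{t=1}^T\big(\frac\alpha2I_t+\gamma G_t+\frac13B_t(\eta^*)\big)$. For every judge, $\mathbb EZ\le4L$ and $\mathbb EZ^2\le49L^2$.

*Proof.* The expression averaged in $X_t(\eta)$ is antisymmetric in $(\eta,\zeta)$, so $\mathbb E_{\eta\sim\mu_t}X_t(\eta)=0$. In round $t$ the total weight is therefore multiplied by $1+\mathbb E_{\eta\sim\mu_t}B_t(\eta)$. Moreover,

$$\sum_t\mathbb E_{\eta\sim\mu_t}B_t(\eta)\le TK\lambda+\frac L\Lambda\sum_t\frac{\bar J_t}{L+\sum_{i\le t}\bar J_i}\le L+\frac L\Lambda\ln\frac{L+T}L\le2L .$$

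Hence $\ln w_{T+1}(\eta^*)\le\ln N+2L\le3L$.

Abbreviate $X_t=X_t(\eta^*)$ and $B_t=B_t(\eta^*)$, and set $D_t=X_t-X_t^2$. For $|x|\le\frac12$ and $0\le y\le2$,

$$\ln(1+x+y)\ge\ln(1+x)+\ln(1+2y/3)\ge x-x^2+y/3 .$$

On every sample path we thus have

$$\sum_t(D_t+B_t/3)\le3L.\tag{3}$$

By the definitions, $\mathbb E_tX_t=\alpha I_t+\gamma G_t$. To bound the second moment, write $X_t=\alpha Y+\gamma Y'$ according to the two parts of the stake. Then $|Y|\le1$.

In the bounded regime, $|Y'|\le u_t(a_t^*)$ if $A_t=a_t^*$. Otherwise only the hypotheses recommending $A_t$ contribute, and $|Y'|\le u_t(A_t)p_t(A_t)\le1$. So $\mathbb E_tY'^2\le q_tu_t(a_t^*)^2+1\le2$, and

$$\mathbb E_tX_t^2\le2\alpha^2+4\gamma^2\le\frac{3L}{8T}.$$

In the low-variance regime, Jensen's inequality gives $\mathbb E_tX_t^2\le\alpha^2VI_t=\frac\alpha2I_t$.

In both regimes, therefore, $\mathbb E_tD_t\ge\frac\alpha2I_t+\gamma G_t-L/T$. Together with (3), this gives

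$$0\le Z\le4L+M,\qquad M=\sum_t(\mathbb E_tD_t-D_t).$$

Since $M$ is a sum of martingale differences, $\mathbb EZ\le4L$. The two bounds on $\mathbb E_tX_t^2$ now give $\sum_t\mathbb EX_t^2\le4L$ in either regime. As $|D_t|\le\frac32|X_t|$, we obtain $\mathbb EM^2\le9L\le9L^2$. Thus $(\mathbb EZ^2)^{1/2}\le4L+3L$. ∎

We first prove the bound that does not involve the judge.

**Lemma 2 (Regret without a judge).** If (1) holds, then $\mathrm{Regret}(T)\le67\sqrt C\,K^{1/k}\varepsilon_TT$.

*Proof.* If $KL>T$, the bound exceeds $T$. So assume $KL\le T$. For every $\zeta$ we have $r_\zeta(a_t(\zeta))\ge r_\zeta(a_t^*)$. Hence

$$g_t(\eta^*,a_t(\zeta))\le h(\zeta,a_t(\zeta))-h(\zeta,a_t^*)\le\frac2T+\sqrt{C\Delta(a_t(\zeta),\zeta)}+\sqrt{C\Delta(a_t^*,\zeta)} .$$

Define

$$U_t=\mathbb E_{\zeta\sim\mu_t}\frac1{p_t(a_t(\zeta))\,u_t(a_t(\zeta))}=\sum_{a:\,p_t(a)>0}\frac1{u_t(a)},\qquad U_t^*=\frac1{q_tu_t(a_t^*)} .$$

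By Cauchy–Schwarz, the averages over $\zeta\sim\mu_t$ of the two square roots are at most $\sqrt{CG_tU_t}$ and $\sqrt{CG_tU_t^*}$. Therefore

$$\mathbb E_t\,g_t(\eta^*,A_t)\le\frac2T+\sqrt{2CG_t(U_t+U_t^*)}.\tag{4}$$

Lemma 1 gives $\mathbb E\sum_t\lambda/(q_t+\lambda)\le12L$. Call a round *covered* if $q_t\ge\lambda$. Each uncovered round contributes at least $\frac12$ to this sum, so there are at most $24L$ of them in expectation. In covered rounds $1/q_t\le2/(q_t+\lambda)$, so

$$\mathbb E\sum_{t\text{ covered}}\frac1{q_t}\le\frac{24L}\lambda=24KT .$$

Apply (4) in covered rounds and bound the regret by 1 in the others. A second application of Cauchy–Schwarz yields

$$\mathrm{Regret}(T)\le2+24L+\Big(2C\cdot\mathbb E\sum_tG_t\cdot\mathbb E\sum_{t\text{ covered}}(U_t+U_t^*)\Big)^{1/2}.\tag{5}$$

In the bounded regime, $\mathbb E\sum_tG_t\le4L/\gamma=16\sqrt{LT}$. Also,

$$U_t=\sum_{a:\,p_t(a)>0}\sqrt{p_t(a)+1/K}\le\sqrt{2K},\qquad U_t^*\le\frac1{\sqrt{q_t}}+\frac1{q_t\sqrt K}\le\sqrt K+\frac2{q_t\sqrt K}.$$

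The last expectation in (5) is thus at most $51\sqrt K\,T$, and the square root is at most $41\sqrt C\,(KL)^{1/4}T^{3/4}$.

In the low-variance regime, $G_t\le I_t$, so $\mathbb E\sum_tG_t\le8L/\alpha=16VL$. Here $U_t\le K$ and $U_t^*=1/q_t$. The last expectation in (5) is at most $25KT$, and the square root is at most $29\sqrt{CVKLT}$.

In both regimes $2+24L\le26\,\varepsilon_TT$, which completes the proof. ∎

For the other bound, we compare a hypothesis's reward error at an action with its verifier loss at an independently drawn action.

**Lemma 3 (Decoupling).** Suppose no star has more than $d<\infty$ pairs. Let $(\eta,a)$ have any joint law with marginals $\mu_t$ and $p_t$. Then

$$\mathbb E|h(\eta,a)|\le1/T+2\Lambda\sqrt{dI_t}.$$

*Proof.* Fix $x\ge1/T$ and suppose that $\beta=\mathbb P(|h(\eta,a)|>x)$ is positive. Draw $2d+1$ independent pairs $(\eta_i,a_i)$ conditioned on this event. Their marginals are at most $\mu_t/\beta$ and $p_t/\beta$, so for each $i$,

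$$\mathbb E\sum_{j\ne i}\Delta(a_j,\eta_i)\le 2dI_t/\beta^2 .$$

Suppose the right side were at most $x^2/2$. By Markov's inequality, each of these sums would be at most $x^2$ with probability at least $\frac12$. In some outcome this would hold for at least $d+1$ indices. Since $\Delta\ge0$, the corresponding pairs would form a star, a contradiction.

Hence $\beta\le2\sqrt{dI_t}/x$. As $|h|\le2$, integrating over $x\in[1/T,2]$ proves the claim. ∎

**Lemma 4 (Regret with a judge).** If no star has more than $d<\infty$ pairs and the judge has distortion $\omega$, then $\mathrm{Regret}(T)\le900\,\Lambda^2\,T\,\omega(\sqrt d\,\varepsilon_T)$.

*Proof.* Let $\eta,\zeta$ be independent draws from $\mu_t$, and put $\bar g_t=\mathbb E_{\eta,\zeta}\,g_t(\eta,a_t(\zeta))$. The actions $a_t(\eta)$ and $a_t(\zeta)$ have the same law, so they have the same mean reward under $r^*$. It follows that

$$\bar g_t=\mathbb E_{\eta,\zeta}\big[h(\eta,a_t(\eta))-h(\eta,a_t(\zeta))\big]\le\frac2T+4\Lambda\sqrt{dI_t},$$

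where we applied Lemma 3 to each term.

Write $z=Z/L$ and $\xi=\sqrt d\,\varepsilon_T$. In both regimes, $\frac1T\sum_tI_t\le2Z/(\alpha T)\le8z\varepsilon_T^2$. On every sample path we therefore have

$$\frac1T\sum_t\bar g_t\le12\Lambda(1+\sqrt z)\,\xi .$$

Since $j_t\le\psi(g_t)$ and $\psi$ is a modulus, Jensen's inequality gives

$$\sum_t\bar J_t\le12\Lambda(1+\sqrt z)\,T\psi(\xi).$$

We also have $L\le T\xi\le T\psi(\xi)$. The sequence $\nu_t$ is nonincreasing, and $\sum_t\nu_tJ_t(\eta^*)\le3Z$. Hence

$$\sum_tJ_t(\eta^*)\le\frac{3Z}{\nu_T}=3z\Lambda\Big(L+\sum_t\bar J_t\Big)\le39\Lambda^2\big(z+z^{3/2}\big)\,T\psi(\xi).$$

By Lemma 1, $\mathbb E[z+z^{3/2}]\le4+49^{3/4}<23$. Finally, $g_t\le\phi(j_t)$ and Jensen's inequality give

$$\mathrm{Regret}(T)\le T\phi\Big(\frac1T\,\mathbb E\sum_tJ_t(\eta^*)\Big)\le T\phi\big(900\Lambda^2\psi(\xi)\big)\le900\Lambda^2\,T\,\omega(\xi).\qquad∎$$

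Lemmas 2 and 4, together with $\mathrm{Regret}(T)\le T$, prove Theorem 2.

## B Proof of Theorem 1

**Step 1: Rewards and scores.** Divide the hypotheses into $K$ groups of size $n$, one for each action. The planner recommends for $\zeta$ the action $a(\zeta)$ of its group. Set

$$\sigma=\Big(\frac{\ln n}{148\,T}\Big)^{1/k},\qquad\varepsilon=\min\big\{\tfrac14,\ \omega(\sqrt d\,\sigma),\ \sqrt C\,K^{1/k}\sigma\big\},\qquad\tau=\min\{\varepsilon,\sqrt d\,\sigma\}.$$

Then $0<\tau\le\varepsilon\le\omega(\tau)$. We build one problem for each choice of the truth $\eta^*$. Its rewards are

$$r_{\eta^*}(a)=\varepsilon\,\mathbb 1\{a=a(\eta^*)\},\qquad r_\zeta(a)=\tau\,\mathbb 1\{a=a(\zeta)\}\quad(\zeta\ne\eta^*).$$

The judge reports $s(\zeta,a)=\varepsilon\,\mathbb 1\{a=a(\zeta)\}$ for every $\zeta$. Thus $g\le j\le\omega(g)$, which proves item 2.

**Step 2: Feedback.** Let $\delta_0=\tau^2/d$ and $\delta_1=\varepsilon^2/C$. Both are at most $\frac1{16}$. Factor $\delta_i=\rho_i\theta_i$, taking $\rho_i=\frac12$ in the bounded regime and $\theta_i=\frac14$ in the low-variance regime. In either case,

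$$\rho_i\le\tfrac12,\qquad\theta_i\le\tfrac14,\qquad\rho_i\theta_i^2\le2\delta_i^{k/2}.$$

A message consists of a type and a vector $o\in\{0,\frac12,1\}^{\mathcal H}$. The verifier assigns loss $o_\zeta$ to $\zeta$. We first define a reference distribution $f_0(a)$.

- With probability $\rho_0$ the type is 0, and all coordinates are independent fair bits.
- With probability $\rho_1$ the type is 1. The coordinates in the group of $a$ are independent bits of mean $\frac12+\theta_1$, and the others equal $\frac12$.
- Otherwise the type is 2 and $o=0$.

The distribution $f_\eta(a)$ differs from $f_0(a)$ only in coordinate $\eta$. In type 0 this bit has mean $\frac12-\theta_0$. In type 1 it has mean $\frac12-\theta_1$ if $a=a(\eta)$, and is unchanged otherwise.

The planner, judge, verifier and feedback mapping are the same in all $N$ problems. We may therefore reveal them to the agent.

**Step 3: Check the assumptions.** For $\zeta\ne\eta$,

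$$\Delta_\eta(a,\zeta)=\delta_0+\delta_1\mathbb 1\{a=a(\zeta)\}+\delta_1\mathbb 1\{a=a(\eta)\}.\tag{6}$$

So Assumption 1 holds. The rewards of $\zeta$ and $\eta$ differ only at $a(\zeta)$ and $a(\eta)$, and by at most $\varepsilon=\sqrt{C\delta_1}$. Hence the feedback is discriminative with constant $C$. The second moment of $o_\zeta-o_\eta$ is at most $\rho_0+\rho_1\mathbb 1\{a\in\{a(\zeta),a(\eta)\}\}$. In the low-variance regime this is at most $4\Delta_\eta(a,\zeta)$, as required.

Now take a sequence $a_1,a_2,\dots$ as in the definition of $\dim_{TE}$, at a scale $x>0$. The two hypotheses attached to each $a_i$ are distinct, so (6) applies to them.

- If $a_i\ne a(\eta^*)$, their rewards at $a_i$ differ by at most $\tau$. Then $(i-1)\delta_0\le x^2<\tau^2=d\delta_0$, so $i\le d$.
- If $a_i=a(\eta^*)$, one of them recommends $a_i$. Each earlier occurrence of this action contributes at least $\delta_1$ to a sum that is at most $x^2<\varepsilon^2=C\delta_1$. So the action occurs at most $C$ times.

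The sequence has length at most $d+C\le2d$, which proves item 1.

**Step 4: Hide the truth.** Run the agent against $f_0$, and call the resulting law $\mathbb P_0$. Some action $a^\circ$ is played at most $T/K$ times in expectation. Let $E$ be the event that it is played at most $3T/(2K)$ times. By Markov's inequality, $\mathbb P_0(E)\ge\frac13$.

Stop the interaction as soon as the agent requests a play of $a^\circ$ beyond this limit, before it receives the feedback. The stopped transcript determines $E$. For $\eta$ in the group of $a^\circ$, let $W_\eta$ be the likelihood ratio of this transcript under $f_\eta$ relative to $f_0$.

The $\chi^2$-divergence of a bit of mean $p'$ from a bit of mean $p$ is $(p'-p)^2/(p(1-p))$. Using $\delta_0\le\sigma^2$ and $\delta_1\le K^{2/k}\sigma^2$, we get

$$\chi^2\big(f_\eta(a)\,\|\,f_0(a)\big)\le4\rho_0\theta_0^2+22\rho_1\theta_1^2\,\mathbb 1\{a=a^\circ\}\le8\sigma^k+44K\sigma^k\,\mathbb 1\{a=a^\circ\}.$$

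Along any stopped transcript, these divergences sum to at most $74T\sigma^k=\frac12\ln n$. Under $\mathbb P_0$, the squared likelihood ratio divided by the product of the factors $1+\chi^2$ is a martingale of mean one. Therefore $\mathbb E_0W_\eta^2\le\sqrt n$.

For $\eta\ne\eta'$, the one-round likelihood ratios depend on different coordinates. Given the action and the type, they are independent and have mean one under $\mathbb P_0$. Hence $\mathbb E_0W_\eta W_{\eta'}=1$.

The average $\bar W$ over the group thus satisfies $\mathbb E_0(\bar W-1)^2\le n^{-1/2}$. The corresponding mixture is within total variation $\frac12n^{-1/4}\le\frac14$ of $\mathbb P_0$. So for some $\eta^*$ in the group, $E$ has probability at least $\frac1{12}$.

On $E$, the agent plays actions other than $a^\circ$ at least $T/4$ times, since $K\ge2$. Each such play costs $\varepsilon$, so $\mathrm{Regret}(T)\ge\varepsilon T/48$.

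Finally, $n\ge K$ gives $\ln n\ge L/2$. Hence $\sigma\ge c_0\varepsilon_T$ for a universal $c_0\in(0,1]$. Since $\omega(c_0x)\ge c_0\,\omega(x)$, item 3 follows. ∎

For Table 1, take $\omega(x)=\kappa x$ in rows 1–3 and $\omega(x)=1+x$ in rows 4 and 5. When $\kappa=1$ we have $\tau=\varepsilon$, so the judge in the construction is exact.

## C Proofs for Supporting Results

### C.1 Proof of Proposition 1

Take $b=0$. The actions of a star satisfy the conditions defining $\dim_{TE}(1/T)$, with $\eta_i'=\eta^*$. So no star has more than $d$ pairs. If (1) failed for $C=d$ at some $(\eta,a)$, then $d+1$ copies of this pair would form a star at scale $x=\sqrt{d\Delta(a,\eta)}+1/T$. The statement about discriminative feedback is immediate from the definitions. ∎

### C.2 Complexity of Example 3

Take $b=0$. Here $\Delta\in\{0,1\}$, and $h(\eta,a)\ne0$ requires $\eta\ne\eta^*$ and $a\in\{\eta,\eta^*\}$. In that case $\Delta(a,\eta)=1$, so (1) holds with $C=1$.

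A star has $x<1$, so none of its actions may refute the hypothesis of another pair. The action $\eta^*$ refutes every false hypothesis. A star with at least two pairs therefore has $a_i=\eta_i$ for all $i$. If two of these lie on the same side of $\eta^*$, the action nearer to $\eta^*$ (either one, if they coincide) refutes the other hypothesis. So a star has at most two pairs. ∎

### C.3 Proof of Corollary 1

In round $t$, generate the response $a$ one step at a time, following a fresh sample from $\mu_t$ at each step. Independently choose a position $i$ uniformly from $\{1,\dots,m\}$. Update the weights as in Algorithm 1, with $j_t\equiv0$ and $K=|\mathcal S|$. In this update, $\mathcal A_t$ is the set of one-step extensions of $a_{1:i-1}$, the action $A_t$ is $a_{1:i}$, and $\ell_t$ is the verifier loss on the complete response.

Given the history, $i$ and $a_{1:i-1}$, the action $A_t$ has law $p_t$. We thus have a round of a problem with rewards $Q_\eta$ and a valid planner. Its excess loss $\Delta_t(A_t,\eta)$ is the conditional mean of $\Delta(a,\eta)$ over the remaining steps. Averaging preserves nonnegativity, the variance condition and (2), so (1) holds with $b=0$.

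The proofs of Lemmas 1 and 2 use only these conditional properties in each round. They therefore apply even though $\Delta_t$ depends on the history. Finally,

$$\max_{a'}r^*(a')-r^*(a)=\sum_{i=1}^m\Big(\max_{s\in\mathcal S}Q_{\eta^*}(a_{1:i-1}s)-Q_{\eta^*}(a_{1:i})\Big),$$

where $a'$ ranges over responses to the current prompt. The regret is thus $m$ times that of the one-step problem, and Lemma 2 gives the claim. ∎
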